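\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{corollary}[subsubsection]{Corollary}
\newtheorem{lemma}[subsubsection]{Lemma}
\newtheorem{proposition}[subsubsection]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[subsubsection]{Example}
\newtheorem{definition}[subsubsection]{Definition}
\newtheorem{remark}[subsubsection]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathrm{U}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\GUE}{\mathrm{GUE}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Tr}{Tr}
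\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}

\title{Compact matrix groups with GUE pair correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Haar-averaged pair correlation of the eigenvalues of a compact classical group tends to the GUE law as the matrices grow. We prove a converse that applies to all compact matrix groups. If the pair correlations of a sequence of groups tend to the GUE law then, outside a subspace of negligible dimension, the groups are built from defining representations of large classical groups, and a typical element permutes almost all of these in one cycle. It follows that, for Haar measure on compact groups, GUE pair correlation implies convergence to the sine process and to the GUE spacing law. Finite groups are excluded because a Mellin transform of any limit of their pair correlations vanishes at the nontrivial zeros of the Riemann zeta function. We also show that the pair correlations of the GOE, the GSE and the Alternative Hypothesis process are not limits for any sequence of compact matrix groups.
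\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $G\le \UU(N)$ be a compact matrix group, and let $g\in G$ be Haar random, with eigenvalues $e^{2\pi i\theta_1},\dots,e^{2\pi i\theta_N}$. The \emph{pair correlation} of $G$ is the measure $P_G$ on $\R$ given on Schwartz functions by
\begin{equation}\label{eq.PG}
P_G(f)=\frac1N\,\E\sum_{i,j}\sum_{a\in\Z}f\bigl(N(\theta_i-\theta_j+a)\bigr)
=\frac1{N^2}\sum_{k\in\Z}\E\bigl[|\Tr g^k|^2\bigr]\,\widehat f\Bigl(\frac kN\Bigr).
\end{equation}
We keep the terms $i=j$, which contribute $\delta_0$. The coefficients on the right are the values at $p_k\overline p_k$ of the joint $\Lambda$-distribution of $G$ and its complex conjugate, in the sense of Howe \cite{Howe}.

\begin{example}
For $G=\UU(N)$ and $k\ne0$ one has $\E|\Tr g^k|^2=\min(|k|,N)$ \cite{DE}. Hence, with $\sinc x=\sin(\pi x)/\pi x$, the measures $P_{\UU(N)}$ converge to
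\[
P_\GUE=\delta_0+(1-\sinc^2x)\,dx,\qquad \widehat P_\GUE=\delta_0+\min(|\xi|,1)\,d\xi .
\]
This is the law conjectured by Montgomery \cite{Montgomery} for the zeros of $\zeta$. Katz and Sarnak \cite{KS} showed that all the compact classical groups have the same limiting correlations and spacings as $\UU(N)$. They deduced GUE statistics, in the large field limit, for families of function field $L$-functions with these monodromy groups.
\end{example}

$\Lambda$-distributions were introduced in order to compare zeros of $L$-functions with eigenvalues of matrix groups. Bertucci et al.\ \cite{Source} ask which sequences of matrix groups have simple limiting $\Lambda$-distributions, and they work out several families of finite groups. Their limits are taken in one degree at a time, whereas by \eqref{eq.PG} the spacing of zeros is governed by degrees comparable to $N$. We take up their question in that range, for the limit of most interest to the theory of $L$-functions: \emph{which sequences of compact matrix groups satisfy Montgomery's law?}

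We know of no earlier treatment of this inverse problem. Apart from \cite{KS}, the closest work is the following.
\begin{itemize}
\item Larsen's alternative and the theorem of Guralnick and Tiep \cite{GT} recognize the classical groups from exact values of moments of $\Tr g$. The proof in \cite{GT} rests on the classification of finite simple groups. Montgomery's law does not determine any of these moments.
\item Local statistics have been computed for particular non-classical groups, including generalized permutation matrices \cite{NN} and tensor products of unitary groups \cite{TSKZZ}.
\item Lagarias and Rodgers \cite{LR}, and independently Tao, constructed a point process that satisfies the Alternative Hypothesis (all gaps lie in $\frac12\Z$) and matches the known band-limited correlations of the zeros of $\zeta$.
\end{itemize}

\subsection{Contributions}
All our results concern Haar measure on a sequence of compact groups $G_n\le\UU(N_n)$ with $N_n\to\infty$. The groups may be finite, disconnected or reducible. The classification of finite simple groups is not used.
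\begin{enumerate}
\item Our main result, Theorem~\ref{thm.converse}, is a converse to the theorem of Katz and Sarnak. If $P_{G_n}\to P_\GUE$, then the sequence is \emph{essentially classical} (Definition~\ref{def.ess}). This in turn forces convergence to the sine process and to the GUE spacing law. For irreducible primitive groups, Montgomery's law holds if and only if the derived group of $G_n^\circ$ is eventually $\SU$, $\SO$ or $\Sp$ in its defining representation (Corollary~\ref{cor.primitive}).
\item Theorem~\ref{thm.zeta} gives the obstruction for finite groups. A Mellin transform of any limit of their pair correlations is divisible by $\zeta(s)$ in the critical strip, while that of $P_\GUE$ has no zeros.
\item Theorem~\ref{thm.repulsion} restricts all limits that have level repulsion, and it excludes the pair correlations of the GOE, the GSE and the Alternative Hypothesis process. Theorem~\ref{thm.band} shows that Montgomery's law only needs to be checked for $\widehat f$ supported in one fixed interval, whose length we do not compute.
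\end{enumerate}

\subsection{Organization}
\S\ref{s.prelim} contains background on positive definite measures, Weyl integration and classical groups. In \S\ref{s.finite} we prove Theorem~\ref{thm.zeta}. In \S\ref{s.compact} we state and prove Theorems~\ref{thm.converse}, \ref{thm.repulsion} and \ref{thm.band}, and we close with examples.

\section{Preliminaries}\label{s.prelim}

\subsection{Notation}
We write $e(x)=e^{2\pi ix}$ and $\widehat f(\xi)=\int f(x)e(-x\xi)\,dx$. Convergence of measures is vague convergence. A \emph{sequence} $(G_n)$ always consists of compact groups $G_n\le\UU(N_n)$ with $N_n\to\infty$. We usually drop the index $n$, and we put $V=\mathbb C^N$. For even $m$, the compact symplectic group inside $\UU(m)$ is written $\Sp(m)$.

For finite multisets $\cA,\cB$ in $\R/\Z$, put $p_k(\cA)=\sum_{\theta\in\cA}e(k\theta)$ and
\begin{equation}\label{eq.poisson}
\begin{aligned}
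P[\cA,\cB](f)&=\frac1N\sum_{\theta\in\cA,\ \theta'\in\cB}\ \sum_{a\in\Z}f\bigl(N(\theta-\theta'+a)\bigr)\\
&=\frac1{N^2}\sum_{k\in\Z}\widehat f\Bigl(\frac kN\Bigr)p_k(\cA)\overline{p_k(\cB)}.
\end{aligned}
\end{equation}
The second equality is Poisson summation. A pair of random angles with uniformly distributed difference contributes $N^{-2}dx$ in expectation.

\subsection{Doubly positive measures}
A positive tempered measure $P$ on $\R$ is \emph{doubly positive} if $\widehat P$ is also a positive measure. By \eqref{eq.poisson}, the measures $P[\cA,\cA]$ and $P_G$ are doubly positive. The following estimate is standard.

\begin{lemma}\label{lem.dp}
There is an absolute constant $C$ such that, for all doubly positive $P$, all $x\in\R$ and all $\epsilon>0$,
\[
P([x-\epsilon,x+\epsilon])\le C\,P([-\epsilon,\epsilon]),\qquad \widehat P([-1,1])\le C\,P([-1,1]).
\]
\end{lemma}

\begin{proof}
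By dilation we may take $\epsilon=1$. Fix a nonzero smooth $f\ge0$, supported in $[-\frac18,\frac18]$, with $\widehat f\ge0$. Then $P(f(\cdot-x))\le\widehat P(\widehat f)=P(f)$. Both claims follow, because $f$ is positive near $0$ and $\widehat f$ is positive on $[-1,1]$.
\end{proof}

We use the following consequences freely. A sequence of doubly positive measures $P_n$ has a convergent subsequence as soon as $P_n([-1,1])$ or $\widehat P_n([-1,1])$ is bounded. Convergence of such measures, or of positive measures dominated by them, extends to continuous test functions that are $O(x^{-2})$. In particular, $P_n\to P$ if and only if $\widehat P_n\to\widehat P$.

\subsection{Integration over a coset}\label{ss.weyl}
Let $K\le\UU(N)$ be compact and connected. Fix a maximal torus $T$ and a set of positive roots. Any coset of $K$ in its normalizer has a representative $g$ that preserves $T$ and the positive roots. Let $S$ be the identity component of the centralizer of $g$ in $T$. For a $g$-orbit $o$ of positive roots, let $\beta_o$ be the sum of its elements. This is a nonzero $g$-invariant weight, so it defines a nontrivial character of $S$.

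We recall the twisted Weyl integration formula (cf.\ \cite[\S2.2]{Wendt}).

\begin{lemma}\label{lem.weyl}
There are constants $c_o$ of modulus one such that, up to $K$-conjugacy, a uniform element of $gK$ is distributed as $gt$, where $t\in S$ has density proportional to $\prod_o|1-c_o\beta_o(t)|^2$.
\end{lemma}

\begin{proof}
The map $K/S\times S\to gK$, $(k,t)\mapsto kgtk^{-1}$, is a map between closed connected oriented manifolds of the same dimension. Its Jacobian is a constant times $\det(1-\Ad(gt)^{-1}\mid\mathfrak k/\mathfrak s)$. The space $\mathfrak t/\mathfrak s$ contributes a nonzero constant to this determinant, and the root spaces in $\pm o$ contribute $|1-c_o\beta_o(t)|^2$. So the Jacobian has constant sign and the degree is nonzero. The degree formula for integrals gives the claim.
\end{proof}

Diagonalizing $g$ and $S$ together, we write the eigenvalues of $gt$ as
\begin{equation}\label{eq.eigs}
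z_1\lambda_1(t),\ \dots,\ z_N\lambda_N(t),
\end{equation}
with constants $z_j$ and characters $\lambda_j$ of $S$.

The element $g$ permutes the simple factors of $K$. For a cycle $\cO$ of this permutation, let $K_\cO$ be the product of the factors in $\cO$, and put $S_\cO=(S\cap K_\cO)^\circ$. The density in Lemma~\ref{lem.weyl} factors over the cycles. We may therefore write $t=t_Z\prod_\cO t_\cO$ with independent factors, where $t_Z$ is uniform in a central torus and $t_\cO\in S_\cO$.

\begin{lemma}\label{lem.density}
Let $\cO$ be a cycle of $\ell$ simple factors of rank $r$, and let $\lambda$ be a nontrivial character of $S_\cO$. Then $\lambda(t_\cO)$ has a density on the circle which
\begin{enumerate}
\item is a trigonometric polynomial of degree at most $C\ell r$, with $C$ absolute;
\item is at most $C_r$ everywhere, and at least $1/C_r$ outside a set of measure $1/4$, with $C_r$ depending only on $r$.
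\end{enumerate}
\end{lemma}

\begin{proof}
Let $w$ be the density of $t_\cO$.

(1) The function $w$ is a linear combination of characters $\mu=\sum_o\epsilon_o\beta_o$ with $\epsilon_o\in\{0,\pm1\}$. Extend $\lambda$ to a weight of $K_\cO$, and let $\lambda'$ be the average of this weight under $g$. If $\E\lambda(t_\cO)^k\ne0$, then $k\lambda'=\mu$ for one of these $\mu$. Choose a simple root $\alpha$ with $\langle\lambda',\alpha^\vee\rangle\ne0$. The $g$-orbit of $\alpha$ has at most $3\ell$ elements, so this number is an average of at most $3\ell$ integers. Therefore
\[
\frac{|k|}{3\ell}\le|\langle\mu,\alpha^\vee\rangle|\le\sum_{\beta>0}|\langle\beta,\alpha^\vee\rangle|=O(r).
\]

(2) The number of orbits $o$ is bounded in terms of $r$. Each factor $|1-c_o\beta_o|^2$ is at most $4$, and each $\beta_o$ is uniform on the circle under Haar measure. Hence $w$ is bounded above in terms of $r$, and $w\ge\eta_r>0$ outside a set $E$ of Haar measure $1/8$. The density of $\lambda(t_\cO)$ is the average of $w$ over the fibers of $\lambda$. By Markov's inequality, the fibers that are more than half contained in $E$ have total measure at most $1/4$.
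\end{proof}

\subsection{Classical spectra}\label{ss.classical}
Let $m\ge10$. A \emph{classical spectrum of size $m$} is a random multiset $\cE$ in $\R/\Z$ with one of the following laws:
\begin{itemize}
\item the eigenangles of a Haar element of $\SU(m)$ (\emph{unitary type});
\item the nonconstant eigenangles $\pm\theta_1,\dots,\pm\theta_\rho$ of a Haar element of $\SO(2\rho)$, $\SO(2\rho+1)$ or $\Sp(2\rho)$, where $m-2\le2\rho\le m$.
\end{itemize}
We use two known facts as $m\to\infty$. First, after a uniform rotation and rescaling by $m$, the periodic extension of $\cE$ converges in law to the sine process. This follows from the explicit determinantal kernels \cite[Ch.~3]{Meckes}. Second, the empirical distribution of the rescaled consecutive gaps converges in probability to the GUE spacing law \cite[\S1.2]{KS}.

\begin{lemma}\label{lem.classical}
For a classical spectrum of size $m$, with $p_k=p_k(\cE)$,
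\[
\sum_{k\ne0}|\E p_k|^2=O(m),\qquad \E|p_k|^2=\min(|k|,m)+O(1)\ \ (k\ne0),\qquad \Var p_1=1.
\]
In the unitary type, $\E p_k^2=0$ unless $m\mid2k$.
\end{lemma}

\begin{proof}
The value of $\Var p_1$ follows from orthogonality of characters. In the unitary type, $\E|p_k|^2$ is the same as for $\UU(m)$. For $k>0$, the function $p_k$ is an alternating sum of hook characters, of which only the determinant is trivial on $\SU(m)$. This gives the first bound. The last claim follows by multiplying by a central element.

In the other types, the $\theta_j\in[0,\frac12]$ form a determinantal process \cite[Ch.~3]{Meckes}. Its kernel is the projection $\Pi$ onto the first $\rho$ vectors of the orthogonal basis $\cos2\pi j\theta$, $\sin2\pi(j+\frac12)\theta$ or $\sin2\pi(j+1)\theta$, respectively, where $j\ge0$. Let $A_k$ be multiplication by $2\cos2\pi k\theta$. Then $\E p_k=\Tr(\Pi A_k)$ and $\Var p_k=\|(1-\Pi)A_k\Pi\|_{\mathrm{HS}}^2$. Since $A_k$ shifts frequencies by $\pm k$, the first quantity is $O(1)$ and vanishes for $|k|>2\rho$, and the second is $\min(|k|,2\rho)+O(1)$.
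\end{proof}

\section{Pair correlations of finite groups}\label{s.finite}

In this section we find a constraint on the limits of $P_G$ for finite groups. It also holds for compact groups whose semisimple part is divided into small pieces.

\subsection{A Mellin transform}
For a doubly positive measure $P$, put $a=P(\{0\})$, $\widehat a=\widehat P(\{0\})$ and
\[
\Theta_P(y)=\int_\R e^{-\pi y^2x^2}dP(x),\qquad
M_P(s)=\int_0^\infty\Bigl(\Theta_P(y)-a-\frac{\widehat a}{y}\Bigr)y^{s-1}dy .
\]
We have $\Theta_P(y)=y^{-1}\Theta_{\widehat P}(1/y)$. Adding a multiple of Lebesgue measure to $P$ does not change the integrand of $M_P$.

\begin{definition}
The measure $P$ is \emph{$\zeta$-divisible} if $M_P(s)$ converges absolutely for $0<\re s<1$ and $M_P(s)/\zeta(s)$ is holomorphic in this strip.
\end{definition}

\begin{example}\label{ex.gue}
Suppose that $\widehat P=\delta_0+(1-Y(|\xi|))\,d\xi$, with $Y$ bounded and integrable. Then $a=\widehat a=1$, and Fubini's theorem gives
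\begin{equation}\label{eq.mellinY}
M_P(s)=-\pi^{-(1-s)/2}\,\Gamma\Bigl(\frac{1-s}2\Bigr)\int_0^\infty Y(\xi)\,\xi^{s-1}d\xi .
\end{equation}
For $P_\GUE$ we have $Y(\xi)=\max(1-\xi,0)$, and the integral equals $1/(s(s+1))$. Since $\zeta$ has a zero in the critical strip, $P_\GUE$ is not $\zeta$-divisible.
\end{example}

\subsection{The main result}
A \emph{layer} of $G$ is the product $K=K_1\cdots K_L$ of one $G$-conjugacy class of simple factors of $G^\circ$. It is normal in $G$. We write $r$ for the rank of each $K_i$, so that $K$ has rank $Lr\le N$. A finite group has no layers.

\begin{maintheorem}\label{thm.zeta}
Suppose that $P_{G_n}\to P$. If the $G_n$ are finite, or more generally if the largest rank of a layer of $G_n$ is $o(N_n)$, then $P$ is $\zeta$-divisible. In particular, $P\ne P_\GUE$.
\end{maintheorem}

\begin{example}
Consider the symmetric group in its permutation representation and the Weyl groups of types $B_N$ and $D_N$, as in \cite{Source}. Summing over cycles gives $\E|\Tr g^k|^2=\sum_{d\mid k,\,d\le N}d+O(\tau(k)^2)$, where $\tau$ is the divisor function. So the three families have the same limit $P$, with
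\[
\widehat P=\delta_0+|\xi|\sum_{j>|\xi|}j^{-2}\,d\xi,\qquad
M_P(s)=\frac{\pi^{-s/2}\Gamma(s/2)\,\zeta(s)}{s+1}.
\]
The density of $\widehat P$ is linear on $[0,1]$, as for the GUE, but its slope is $\pi^2/6$.
\end{example}

\subsection{Tools}
We call a doubly positive measure \emph{cyclotomic} if, for some $N>0$, it has the form
\[
\sum_{d\ge1}w_d\sum_{j\in\Z,\ \gcd(j,d)=1}\delta_{jN/d},
\]
where $w_d\ge0$ and only finitely many $w_d$ are nonzero. Riemann's theta function argument \cite[\S2.6]{Titchmarsh} shows that such a measure is $\zeta$-divisible. The difficulty is that $M_P$ is not continuous under vague convergence. The uniformity we need comes from the sign of $\zeta$ on $(0,1)$.

\begin{lemma}\label{lem.limit}
A limit of cyclotomic measures is $\zeta$-divisible.
\end{lemma}

\begin{proof}
For a doubly positive $P$, put $u=\Theta_P-a$ and $v=\Theta_{\widehat P}-\widehat a$. These functions are nonnegative and decreasing. Splitting the integral at $y=1$ gives
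\begin{equation}\label{eq.split}
M_P(s)=\int_1^\infty u(y)y^{s-1}dy+\int_1^\infty v(y)y^{-s}dy-\frac as-\frac{\widehat a}{1-s}
\end{equation}
in the critical strip, whenever the two integrals converge absolutely.

Let $P$ be cyclotomic. Both $P$ and $\widehat P$ are periodic and supported on lattices, so $u$ and $v$ decay exponentially. The right side of \eqref{eq.split} is then meromorphic on $\mathbb C$. For $\re s>1$ it equals $\int_0^\infty u(y)y^{s-1}dy$, which can be integrated term by term. By analytic continuation,
\begin{equation}\label{eq.factor}
M_P(s)=\pi^{-s/2}\Gamma\Bigl(\frac s2\Bigr)\zeta(s)\sum_dw_d\Bigl(\frac dN\Bigr)^s\prod_{p\mid d}(1-p^{-s}).
\end{equation}

Now take $s=\sigma\in(0,1)$. The finite sum is nonnegative and $\zeta(\sigma)<0$, so $M_P(\sigma)\le0$. By \eqref{eq.split},
\[
\int_1^\infty u(y)y^{\sigma-1}dy+\int_1^\infty v(y)y^{-\sigma}dy\le\frac a\sigma+\frac{\widehat a}{1-\sigma}.
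\]
Each of $a,\widehat a,u(1),v(1)$ is at most $\Theta_P(1)$. Apply the inequality at $\sigma$ and at $1-\sigma$, and use monotonicity. We obtain
\begin{equation}\label{eq.tail}
u(y)+v(y)\le C_\sigma\Theta_P(1)\,y^{-\sigma}\qquad(y\ge1,\ 0<\sigma<1),
\end{equation}
with $C_\sigma$ independent of $P$.

Let $P_n\to P$ with $P_n$ cyclotomic. The theta functions of $P_n$ and $\widehat P_n$ converge pointwise. By \eqref{eq.tail}, they approach their values at $y=\infty$ uniformly in $n$. Hence $a_n\to a$ and $\widehat a_n\to\widehat a$, so $u_n\to u$ and $v_n\to v$ pointwise. Dominated convergence in \eqref{eq.split} shows that $M_P$ converges absolutely in the strip and that $M_{P_n}\to M_P$ locally uniformly there. By \eqref{eq.factor}, $M_P$ vanishes at each zero of $\zeta$ to at least the same order.
\end{proof}

Apply \S\ref{ss.weyl} to $K=G^\circ$ and to each component of $G$. We obtain $P_G=P^=+P^{\ne}$, where $P^=$ collects the pairs $(i,j)$ in \eqref{eq.eigs} with $\lambda_i=\lambda_j$, and $P^{\ne}$ collects the others.

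\begin{lemma}\label{lem.cyclotomic}
The measure $P^=$ is cyclotomic.
\end{lemma}

\begin{proof}
Let $H\le G$ be the stabilizer of $T$ and the positive roots. Then $H/T\cong G/G^\circ$, a group of order $D$, say. For $g\in H$, consider the multiset of ratios $z_i/z_j$ with $\lambda_i=\lambda_j$. Every element of $gT$ is $T$-conjugate to an element of $gS$, so this multiset depends only on $gT$.

The map $x\mapsto\prod_{i=0}^{D-1}g^ixg^{-i}$ sends $T$ to a connected subgroup of $T$ that commutes with $g$, hence into $S$. It sends $g^D\in T$ to $g^{D^2}$. So $g^{D^2}$ is scalar on each weight space $V_\lambda$ of $S$, and the ratios are $D^2$-th roots of unity.

If $c$ is prime to $D$, then $gT\mapsto g^cT$ permutes $H/T$, leaves $S$ unchanged, and raises the ratios to the $c$-th power. So the average multiplicity of a root of unity depends only on its order. Finally, the masses of the Fourier transform of $P^=$ are averages of $N^{-2}\sum_\lambda|\Tr(g^k\mid V_\lambda)|^2$, which is nonnegative.
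\end{proof}

\subsection{Proof of Theorem~\ref{thm.zeta}}

\begin{proof}[Proof of Theorem~\ref{thm.zeta}]
Pass to a subsequence along which $P^=\to P'$ and $P^{\ne}\to P''$. By Lemmas~\ref{lem.limit} and \ref{lem.cyclotomic}, $P'$ is $\zeta$-divisible.

A nontrivial character $\lambda=\lambda_i/\lambda_j$ is nontrivial on the central torus or on some $S_\cO$. By independence and Lemma~\ref{lem.density}-(1), $\E\lambda(t)^k=0$ once $|k|$ exceeds $C$ times the largest rank of a layer. By \eqref{eq.poisson}, the Fourier transform of $P''$ is therefore supported at $0$, so $P''$ has a polynomial density. Its mass on unit intervals is bounded, so it is a multiple of Lebesgue measure. Thus $M_P=M_{P'}$.
\end{proof}

The same argument gives a variant that we will need for the Alternative Hypothesis.

\begin{lemma}\label{lem.singular}
Suppose that $P_{G_n}\to P$, where $P$ is singular with respect to Lebesgue measure. Suppose also that, for each $\delta>0$, the layers of rank at least $\delta N$ have $r$ bounded independently of $n$. Then $P$ is $\zeta$-divisible.
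\end{lemma}

\begin{proof}
Keep the notation of the previous proof and fix $\delta$. Consider the pairs for which $\lambda_i/\lambda_j$ is nontrivial on some $S_\cO$ inside a layer of rank at least $\delta N$. By Lemma~\ref{lem.density}-(2), their contribution to $P^{\ne}$ has uniformly bounded density. Any limit of this contribution is absolutely continuous and dominated by $P$, so it is zero. The contribution of the remaining pairs in $P^{\ne}$ has Fourier transform supported in $[-C\delta,C\delta]$. As $\delta$ is arbitrary, $P''$ is again a multiple of Lebesgue measure.
\end{proof}

\section{Pair correlations of compact groups}\label{s.compact}

We state the results in \S\ref{ss.results}. After Theorem~\ref{thm.zeta}, it remains to understand layers of rank comparable to $N$. We describe these in \S\ref{ss.tools} and complete the proofs in \S\ref{ss.proofs}.

\subsection{Essentially classical sequences}

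\begin{definition}\label{def.ess}
A sequence $(G_n)$ is \emph{essentially classical} if, for large $n$, there are a closed connected normal subgroup $K\le G_n$ and an orthogonal decomposition of $K$-modules $V=W_0\oplus W_1\oplus\dots\oplus W_q$ with the following properties.
\begin{enumerate}
\item $K$ acts trivially on $W_0$. The modules $W_1,\dots,W_q$ are pairwise non-isomorphic and are permuted transitively by $G_n$. The image of $K$ on each of them is $\SU(m)$, $\SO(m)$ or $\Sp(m)$, where $m=\dim W_1$.
\item $\dim W_0=o(N)$ and $m\to\infty$.
\item If $\ell$ is the length of the longest cycle of a Haar element of $G_n$ on $\{W_1,\dots,W_q\}$, then $\ell/q\to1$ in probability.
\end{enumerate}
\end{definition}

Given a connected normal subgroup $K$, let $\cF(g)$ be the multiset of eigenangles common to all elements of $gK$. We call these angles \emph{frozen}, and we put $\Phi=\E\,P[\cF(g),\cF(g)]$. This measure is doubly positive and $\Phi\le P_G$. In the situation of Definition~\ref{def.ess}, Lemma~\ref{lem.coset} below shows that there are at most $\dim W_0+2q=o(N)$ frozen angles.

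\subsection{The main results}\label{ss.results}

\begin{maintheorem}\label{thm.converse}
We have $P_{G_n}\to P_\GUE$ if and only if $(G_n)$ is essentially classical and $\Phi([-1,1])\to0$. Moreover, every essentially classical sequence has the following properties.
\begin{enumerate}
\item For $\phi$ uniform in $[0,1]$ and independent of $g$, the point process
\[ \{N(\theta_j+\phi+a):1\le j\le N,\ a\in\Z\} \]
converges in law to the sine process.
\item The empirical distribution of the gaps between consecutive eigenangles, multiplied by $N$, converges in probability to the GUE spacing law.
\end{enumerate}
\end{maintheorem}

The condition on $\Phi$ says that the $o(N)$ frozen angles form $o(N)$ close pairs on average. It holds automatically if $\dim W_0+q=o(\sqrt N)$.

\begin{corollary}\label{cor.primitive}
Suppose that each $G_n$ is irreducible and primitive. Then $P_{G_n}\to P_\GUE$ if and only if, for all large $n$, the derived group of $G_n^\circ$ is conjugate to $\SU(N_n)$, $\SO(N_n)$ or $\Sp(N_n)$.
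\end{corollary}

\begin{proof}
The hypotheses force $W_0=0$ and $q=1$ in Definition~\ref{def.ess}. Then $K$ is irreducible, so by Schur's lemma $G_n^\circ$ has no other simple factor. Conversely, such a sequence is essentially classical with at most two frozen angles.
\end{proof}

We say that $P$ has \emph{level repulsion} if $(P-\delta_0)([-\epsilon,\epsilon])=o(\epsilon)$ as $\epsilon\to0$. Examples are the GUE, GOE and GSE laws \cite{Mehta}, and the pair correlation of the Alternative Hypothesis process of \cite{LR},
\[
P_{\mathrm{AH}}=\delta_0+\frac12\sum_{j\ne0}\bigl(1-\sinc^2(j/2)\bigr)\delta_{j/2}.
\]

\begin{maintheorem}\label{thm.repulsion}
Suppose that $P_{G_n}\to P$ and that $P$ has level repulsion. Then at least one of the following holds:
\begin{enumerate}
\item $P=P_\GUE$;
\item $\widehat P$ has an atom at a nonzero point;
\item $P$ is $\zeta$-divisible.
\end{enumerate}
Moreover, $P$ is not $P_{\mathrm{GOE}}$, $P_{\mathrm{GSE}}$ or $P_{\mathrm{AH}}$.
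\end{maintheorem}

\begin{maintheorem}\label{thm.band}
There is an absolute constant $A$ with the following property. If $P_{G_n}(f)\to P_\GUE(f)$ for all Schwartz functions $f$ with $\widehat f$ supported in $(-A,A)$, then $P_{G_n}\to P_\GUE$.
\end{maintheorem}

\begin{remark}
For general point processes no finite $A$ has this property, as the discrete sine processes show \cite[Lemma~4.6]{LR}. Our $A$ comes from a compactness argument. Example~\ref{ex.half} shows that $A>1/2$, and we do not know whether $A=1$ suffices. We also do not know whether convergence in law to the sine process, without convergence of $P_{G_n}$, forces a sequence to be essentially classical.
\end{remark}

\subsection{Tools}\label{ss.tools}
For a layer $K=K_1\cdots K_L$, put $W_0=V^K$, and let $V_i$ be the orthogonal complement of $V^{K_i}$. We call $K$ \emph{standard of multiplicity $\kappa$} if
\begin{itemize}
\item each $K_i$ is isomorphic to $\SU(m)$, $\SO(m)$ or $\Sp(m)$, with $m\ge10$;
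\item $V=W_0\oplus V_1\oplus\dots\oplus V_L$;
\item each $V_i$ is a sum of $\kappa$ irreducible $K_i$-modules, each of which is the defining representation or its dual.
\end{itemize}
For $m\ge10$, a subgroup $K$ as in Definition~\ref{def.ess}-(1) is a standard layer with $\kappa\le2$. Indeed, $K$ is semisimple, and exactly one of its simple factors acts on each $W_j$ with $j\ge1$.

\begin{lemma}\label{lem.large}
Let $K$ be a layer of rank $Lr\ge\delta N$. There is a number $s_0$, depending only on $\delta$, such that at most $s_0$ factors act nontrivially on any irreducible $K$-submodule of $V$, and $\dim V_i\le s_0r/\delta$. If $r$ is large enough in terms of $\delta$, then $K$ is standard of multiplicity at most $1/\delta$.
\end{lemma}

\begin{proof}
Suppose that exactly $s\ge1$ factors act nontrivially on an irreducible submodule $U$. Since $G$ is transitive on the factors, $U$ has at least $L/s$ non-isomorphic $G$-conjugates in $V$. Hence
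\[
(r+1)^s\le\dim U\le sN/L\le sr/\delta .
\]
This bounds $s$ by some $s_0$, and then $L\dim V_i\le s_0N$. For large $r$ the inequality forces $s=1$ and $\dim U\le r/\delta$. A simple group of large rank is classical, and its only nontrivial irreducible representations of dimension less than $r^2/2$ are the defining one and its dual. Finally, $\kappa Lr\le N$.
\end{proof}

Let $K$ be a standard layer of multiplicity $\kappa$, and fix $g\in G$. Decompose $W_0^\perp=\bigoplus_bX_b$ into irreducible modules for the group generated by $g$ and $K$. This group is cyclic modulo $K$. By Clifford theory, $X_b$ is therefore a sum of $\ell_b$ pairwise non-isomorphic irreducible $K$-modules, which $g$ permutes cyclically. Put
\[
x_0=\frac{\dim W_0}N,\qquad x_b=\frac{\ell_bm}N,\qquad\text{so that}\quad x_0+\sum_bx_b=1 .
\]

\begin{lemma}\label{lem.coset}
For $h$ uniform in $gK$, the eigenangles of $h$ on $X_b$ consist of at most $2\ell_b$ frozen angles together with
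\[
\cB_b=\{\theta:\ \ell_b\theta\in\gamma_b+\cE_b\},
\]
where $\gamma_b$ is a constant and $\cE_b$ is a classical spectrum of size $m$. Each pair $b\ne b'$ is of one of the following types:
\begin{enumerate}
\item[(i)] no factor $K_i$ acts on both $X_b$ and $X_{b'}$, and $\cE_b,\cE_{b'}$ are independent;
\item[(ii)] $X_b\cong X_{b'}$ as $K$-modules, and $\cE_{b'}=\cE_b$;
\item[(iii)] $\ell_{b'}=\ell_b$, the spectrum $\cE_b$ is of unitary type, and $\cE_{b'}=-\cE_b$.
\end{enumerate}
For each $b$, at most $\kappa$ indices $b'$ give a pair of type \textup{(ii)} or \textup{(iii)}.
\end{lemma}

\begin{proof}
The factors that act on $X_b$ form a cycle of $g$, of length $\ell$, say. Fix a factor $K_i$ in this cycle and an irreducible summand $U\subset X_b$ on which it acts. The eigenvalues of $h$ on $X_b$ are all the $\ell_b$-th roots of the eigenvalues of $h^{\ell_b}$ on $U$. Write $h=gk$. On $V_i$ we have $h^\ell=g^\ell y$, where $y$ is uniform in $K_i$ and depends only on the components of $k$ in this cycle.

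Suppose that $g^\ell U\cong U$. Then $\ell_b=\ell$. The restriction of $g^\ell$ to $U$ normalizes $K_i$, so it is a scalar times an element of $\SU(m)$, $\mathrm O(m)$ or $\Sp(m)$. For odd $m$ we have $\mathrm O(m)=\pm\SO(m)$. For even $m$, the spectrum on $\mathrm O(m)\setminus\SO(m)$ consists of $\pm1$ and a copy of the spectrum of $\Sp(m-2)$ \cite[Ch.~3]{Meckes}. This proves the first claim in this case.

Otherwise $K_i\cong\SU(m)$, $g^\ell U\cong U^*$ and $\ell_b=2\ell$. Choose $g'\in g^\ell K_i$ acting on $K_i$ by the diagram involution. Then $g'^2$ is scalar on $U$. By Lemma~\ref{lem.weyl}, the spectrum of $h^{2\ell}$ on $U$ is distributed as that of a constant times $t^2$. With $\rho=\lfloor m/2\rfloor$, the eigenvalues of $t^2$ are $s_1^{\pm1},\dots,s_\rho^{\pm1}$, together with $1$ if $m$ is odd. Their density is proportional to
\[
\prod_{j<j'}|1-s_js_{j'}|^2\,|1-s_j/s_{j'}|^2\prod_j|1-s_j^{\,\nu}|^2,
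\]
where $\nu=1$ for even $m$ and $\nu=2$ for odd $m$ \cite[Theorem~2.5]{Wendt}. These are the Weyl densities of $\SO(2\rho+1)$ and $\Sp(2\rho)$. This proves the first claim.

Different cycles give pairs of type (i). Each cycle carries at most $\kappa$ of the modules $X_{b'}$, and each of these contains a copy $U'$ of $U$ or of $U^*$. By Schur's lemma, the action of $h^{\ell_b}$ on $U'$ agrees up to a constant scalar with its action on $U$, or with the dual of that action. Defining all the spectra on one cycle from the same $U$, we obtain types (ii) and (iii).
\end{proof}

For $0<x\le1$, put
\[
Q_x=x\delta_0+x^2(1-\sinc^2xu)\,du,\qquad \widehat Q_x=x^2\delta_0+\min(|\xi|,x)\,d\xi .
\]

\begin{lemma}\label{lem.formula}
Let $K$ be a standard layer of multiplicity $\kappa$. For every Schwartz function $f$,
\[
P_G(f)=\Phi(f)+2x_0(1-x_0)\widehat f(0)+\E\sum_{b,b'}Q_{b,b'}(f)+O_{f,\kappa}\Bigl(\frac{1+\Phi([-1,1])}{\sqrt m}\Bigr),
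\]
where $\E$ averages over the cosets of $K$. Here $Q_{b,b}=Q_{x_b}$. For a pair of type \textup{(ii)}, $Q_{b,b'}$ is a translate of $Q_{x_b}$. For a pair of type \textup{(i)} or \textup{(iii)}, $Q_{b,b'}=x_bx_{b'}\,du$.
\end{lemma}

\begin{proof}
We estimate the terms of \eqref{eq.poisson} on one coset $gK$, so in this proof $\E$ averages over that coset. We have $p_k(\cB_b)=0$ unless $k=j\ell_b$ with $j\in\Z$, and then $p_k(\cB_b)=\ell_be(j\gamma_b)p_j(\cE_b)$. By Lemma~\ref{lem.classical},
\begin{equation}\label{eq.mean}
\Bigl(\sum_{k\ne0}|\E p_k(\cB_b)|^2\Bigr)^{1/2}\ll\ell_b\sqrt m=\frac{x_bN}{\sqrt m}.
\end{equation}
Also $\#\cB_b=x_bN(1+O(1/m))$ and $\#\cF=N(x_0+O(1/m))$. By Lemma~\ref{lem.dp},
\[
N^{-2}\sum_k|\widehat f(k/N)\,p_k(\cF)|^2\ll P[\cF,\cF]([-1,1]).
\]
Together with \eqref{eq.mean} and the Cauchy--Schwarz inequality, this shows that the pairs with exactly one frozen angle contribute $2x_0(1-x_0)\widehat f(0)$, up to an error whose average over cosets has the stated size. In the same way, a pair of type (i) contributes $x_bx_{b'}(\widehat f(0)+O(1/m))$.

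In the remaining cases $x_b=x_{b'}=x$. Choose $\gamma\in[-\frac12,\frac12]$ congruent to $\gamma_b-\gamma_{b'}$. Then
\[
\E P[\cB_b,\cB_{b'}](f)=\frac{x^2}{m^2}\sum_{j\in\Z}\widehat f\Bigl(\frac{jx}m\Bigr)e(j\gamma)\,\E\bigl[p_j(\cE_b)\overline{p_j(\cE_{b'})}\bigr].
\]
The term $j=0$ is $x^2\widehat f(0)+O(x/m)$. For type (iii), the other expectations are $O(m)$ and vanish unless $m\mid2j$, so they contribute $O(x/m)$.

For type (ii), or for $b=b'$, put $\varphi(\xi)=\widehat f(\xi)\min(|\xi|,x)$. By Lemma~\ref{lem.classical} and Poisson summation, the terms $j\ne0$ contribute, up to $O(x/m)$,
\[
\frac xm\sum_j\varphi\Bigl(\frac{jx}m\Bigr)e(j\gamma)=\sum_{a\in\Z}\widehat\varphi\Bigl(\frac{(a-\gamma)m}x\Bigr).
\]
The total variation of $\varphi'$ is $O(1)$, so $\widehat\varphi(u)\ll u^{-2}$ and the terms $a\ne0$ contribute $O(x^2/m^2)$. The term $a=0$, added to $x^2\widehat f(0)$, is the value at $f$ of the translate of $Q_x$ by $\gamma m/x$. The errors $O(x_b/m)$ sum to $O(\kappa/m)$.
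\end{proof}

In the situation of Definition~\ref{def.ess}-(1) there are no pairs of type (ii). If also $m\to\infty$ and $\Phi([-1,1])$ is bounded, Lemma~\ref{lem.formula} becomes
\begin{equation}\label{eq.multfree}
\widehat P_G=\widehat\Phi+(1-x_0^2)\,\delta_0+\E\sum_b\min(|\xi|,x_b)\,d\xi+o(1),
\end{equation}
where the error tends to zero against each Schwartz function.

\subsection{Proofs of Theorems~\ref{thm.converse}, \ref{thm.repulsion} and \ref{thm.band}}\label{ss.proofs}

In the next two propositions we assume that $P_{G_n}\to P$, that $P$ has level repulsion, and that each $G_n$ has a layer $K$ of rank $Lr\ge\delta N$, for a fixed $\delta>0$.

\begin{proposition}\label{prop.bounded}
If $r$ is constant, then $\widehat P$ has an atom at a nonzero point.
\end{proposition}

\begin{proof}
Let $\ell(g)$ be the length of the longest cycle of $g$ on $K_1,\dots,K_L$. We first show that $\ell(g)/L\to1$ in probability.

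Fix $0<\eta\le1/3$, and consider a coset $gK$ with $\ell(g)\le(1-\eta)L$. Its cycles can be divided into two families $I$ and $J$, each containing at least $\eta L$ factors. Apply \S\ref{ss.weyl} to this coset. Let $y_I$ and $y_J$ be the sums of the positive coroots of the factors in $I$ and in $J$. They are $g$-invariant, so they are cocharacters of $S$.

By Lemma~\ref{lem.large}, at least $\eta L/s_0$ irreducible $K$-summands of $V$ are acted on nontrivially by some factor in $I$. Their highest weights pair positively with $y_I$, and their lowest weights pair negatively. So, with $c=\eta\delta/(rs_0)$, the number $\langle\lambda_j,y_I\rangle$ is positive for at least $cN$ indices $j$ and negative for at least $cN$ indices $j$. The same holds for $y_J$.

Sort the indices into a $3\times3$ table according to the signs of these two pairings, and call a cell heavy if it contains at least $cN/3$ indices. The heavy cells do not all lie in one row or in one column, so two of them differ in both row and column. This gives at least $(cN/3)^2$ pairs $(i,j)$ for which $\lambda=\lambda_i/\lambda_j$ is nontrivial on two different tori $S_\cO$ and $S_{\cO'}$.

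By Lemma~\ref{lem.density}-(2), the convolution of the densities of $\lambda(t_\cO)$ and $\lambda(t_{\cO'})$ is at least $1/(2C_r^2)$ everywhere. By independence, the same bound holds for the density of the ratio of the two eigenvalues. Hence
\[
P_G-\delta_0\ \ge\ \frac{c^2}{18C_r^2}\ \mathbb P\bigl(\ell(g)\le(1-\eta)L\bigr)\,dx .
\]
Level repulsion forces this probability to tend to zero, as claimed.

Now let $g$ have a cycle $\cO$ of length $\ell\ge L/2$. The group $K_\cO$ has rank at least $\ell$ and acts faithfully on $V'=\sum_{i\in\cO}V_i$, so $\dim V'\ge\ell$. The element $g^\ell$ preserves each of these $V_i$, and it has the same spectrum on all of them. By Lemma~\ref{lem.large}, it therefore has at most $s_0r/\delta$ distinct eigenvalues on $V'$. One of them has multiplicity at least $c'N$, where $c'>0$ depends only on $r$ and $\delta$. Positivity of the Fej\'er kernel gives, for every integer $B\ge1$,
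\[
\sum_{|j|\le B}\Bigl(1-\frac{|j|}B\Bigr)|\Tr g^{j\ell}|^2\ge B(c'N)^2 .
\]
Fix $B\ge3/c'^2$. Then $\sum_{j=1}^B|\Tr g^{j\ell}|^2\ge N^2$.

Along a subsequence, $L/N\to\xi_0>0$. By \eqref{eq.PG} and the first part of the proof, every neighborhood of $\{\xi_0,2\xi_0,\dots,B\xi_0\}$ has $\widehat P_G$-mass at least $1-o(1)$. So this finite set has $\widehat P$-mass at least $1$.
\end{proof}

\begin{proposition}\label{prop.unbounded}
If $r\to\infty$, then $(G_n)$ is essentially classical, $\Phi([-1,1])\to0$, and $P=P_\GUE$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem.large}, $K$ is eventually standard, with $\kappa\le1/\delta$ and $m\to\infty$. Since $\Phi\le P_G$, the error in Lemma~\ref{lem.formula} tends to zero. We have $\Phi\ge x_0\delta_0$ and $Q_{b,b}\ge x_b\delta_0$. So, for Schwartz functions $f\ge0$,
\begin{equation}\label{eq.lower}
(P_G-\delta_0)(f)\ge2x_0(1-x_0)\widehat f(0)+\E\sum_{b\ne b'}Q_{b,b'}(f)-o(1).
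\end{equation}
As $1-x_0\ge\delta$, level repulsion gives $x_0\to0$.

Give each pair $b\ne b'$ the weight $x_bx_{b'}$, and fix $\eta\in(0,1)$. We divide the pairs into three classes.
\begin{itemize}
\item The pairs of type (ii) with $x_b<\eta$ have total weight at most $\eta/\delta$.
\item Consider the pairs of type (ii) with $x_b\ge\eta$ and translation at most $\eta$ in absolute value. For these, $Q_{b,b'}$ has an atom of mass $x_b\ge x_bx_{b'}$ in $[-\eta,\eta]$. By \eqref{eq.lower}, their expected total weight is at most $(P-\delta_0)([-\eta,\eta])+o(1)$.
\item For all other pairs, $Q_{b,b'}\ge c_\eta x_bx_{b'}\,du$ on $[-\eta/2,\eta/2]$, with $c_\eta>0$. By \eqref{eq.lower} and level repulsion, their expected total weight tends to zero.
\end{itemize}
Letting $\eta\to0$, we find $\E\sum_{b\ne b'}x_bx_{b'}\to0$. Hence $\E\sum_bx_b^2\to1$, and so $\max_bx_b\to1$ in probability.

In particular, for large $n$ some coset has $x_b>\max(\frac12,1-\delta)$ for some $b$. The $G$-conjugates of an irreducible $K$-summand of this $X_b$ all occur in $V$ with the same multiplicity. That multiplicity is one, because $X_b$ is multiplicity-free and $x_b>\frac12$. A second $G$-orbit of nontrivial irreducible $K$-modules would occupy at least $Lm\ge\delta N$ dimensions, which is impossible. So $W_0^\perp=W_1\oplus\dots\oplus W_q$ as in Definition~\ref{def.ess}-(1). The $X_b$ correspond to the cycles of $g$ on the $W_j$, so conditions (2) and (3) hold as well.

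By \eqref{eq.multfree}, $\Phi$ converges to the doubly positive measure $\Phi_\infty=P-P_\GUE$. By Lemma~\ref{lem.dp} and level repulsion,
\[
\Phi_\infty([-1,1])\ll\epsilon^{-1}\Phi_\infty([-\epsilon,\epsilon])\longrightarrow0\qquad(\epsilon\to0).
\]
Hence $\Phi_\infty=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.converse}]
Suppose that $P_{G_n}\to P_\GUE$. Applying Theorem~\ref{thm.zeta} to subsequences, we find $\delta>0$ such that $G_n$ has a layer of rank at least $\delta N$ for all large $n$. Since $\widehat P_\GUE$ has no atom away from $0$, Proposition~\ref{prop.bounded} shows that $r$ is not constant on any subsequence. So $r\to\infty$ and Proposition~\ref{prop.unbounded} applies.

Now let $(G_n)$ be essentially classical. Then $x_0\to0$, and $\max_bx_b\to1$ in probability. If $\Phi([-1,1])\to0$, then \eqref{eq.multfree} gives $P_{G_n}\to P_\GUE$.

For (1) and (2), condition on a coset with $x_b=1-o(1)$ for some $b$. All but $o(N)$ eigenangles belong to $\cB_b$. The others form a process of intensity $o(1)$ in (1), and they change only $o(N)$ gaps in (2). The points coming from $\cB_b$ are
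\[
x_b^{-1}\,m\,(\theta+\gamma_b+\ell_b\phi+a),\qquad \theta\in\cE_b,\ a\in\Z,
\]
and $\ell_b\phi$ is uniform modulo $1$. Both statements now follow from the corresponding facts in \S\ref{ss.classical}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.repulsion}]
After passing to a subsequence, one of Theorem~\ref{thm.zeta}, Proposition~\ref{prop.bounded} and Proposition~\ref{prop.unbounded} applies. This proves the first assertion.

The GOE and GSE laws have the form in Example~\ref{ex.gue}, with (see \cite{Mehta})
\begin{align*}
Y_{\mathrm{GOE}}(\xi)&=\begin{cases}1-2\xi+\xi\log(1+2\xi)&\xi\le1,\\ -1+\xi\log\frac{2\xi+1}{2\xi-1}&\xi\ge1,\end{cases}\\
Y_{\mathrm{GSE}}(\xi)&=\begin{cases}1-\frac\xi2+\frac\xi4\log|1-\xi|&\xi\le2,\\0&\xi\ge2.\end{cases}
\end{align*}
So alternatives (1) and (2) fail for them. At $s=\frac12+i\tau$, the integral in \eqref{eq.mellinY} is $\int_\R e^{v/2}Y(e^v)e^{i\tau v}dv$.

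For the GOE, the function $e^{v/2}Y(e^v)$ is smooth on each side of $v=0$ and decays exponentially with all its derivatives. It is $C^2$, and its third derivative jumps by $-4$ at $v=0$. Integration by parts shows that the integral is asymptotic to a nonzero multiple of $\tau^{-4}$.

For the GSE, the function is a smooth cutoff of $\frac14\log|v|$ plus an integrable, absolutely continuous function with integrable derivative. The integral is therefore $-\pi/(4|\tau|)+o(1/|\tau|)$.

In both cases $M_P$ has only finitely many zeros on the critical line. By Hardy's theorem \cite[Ch.~X]{Titchmarsh}, $\zeta$ has infinitely many, so (3) fails too.

Finally, suppose that $P=P_{\mathrm{AH}}$. Proposition~\ref{prop.unbounded}, applied to subsequences, shows that the hypotheses of Lemma~\ref{lem.singular} hold. So $P$ is $\zeta$-divisible. On the other hand,
\[
P_{\mathrm{AH}}=\frac12\delta_0+\frac12\sum_{j\in\Z}\delta_{j/2}-\sum_{j\text{ odd}}\frac2{\pi^2j^2}\,\delta_{j/2},
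\]
which gives
\[
M_P(s)=2^{s-1}\pi^{-s/2}\Gamma\Bigl(\frac s2\Bigr)\Bigl(\zeta(s)-\frac4{\pi^2}(1-2^{-s-2})\zeta(s+2)\Bigr).
\]
This is nonzero at every zero of $\zeta$ in the critical strip, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.band}]
Call $G$ \emph{good} if it has a decomposition as in Definition~\ref{def.ess}-(1) with $m\ge10$, $x_0\le0.1$ and $\mathbb P(\ell\ge0.9q)\ge0.9$.

We claim that there is an integer $A\ge1$ for which every sequence satisfying the hypothesis is eventually good. If not, take an offending sequence for each $A$. A diagonal choice of terms that are not good gives a sequence with $\widehat P_G\to\widehat P_\GUE$ on all of $\R$. This contradicts Theorem~\ref{thm.converse}.

Fix such an $A$ and a sequence satisfying the hypothesis. By Lemma~\ref{lem.dp}, $P_G([-1,1])$ is bounded, and hence so is $\Phi([-1,1])$.

We next show that $m\to\infty$. On a coset with $\ell\ge0.9q$, the longest cycle gives a summand $X_b$ with $x_b\ge0.81$. No pair $(b,b')$ is of type (ii) or (iii), since this would force $x_{b'}=x_b$. So $\Tr(h^\ell\mid X_b)$ is independent of the trace of $h^\ell$ on $X_b^\perp$, and its variance is $\ell^2\Var p_1(\cE_b)=\ell^2$. For $I=[0.81/m,1/m]$ it follows that
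\[
\widehat P_G(I)\ge\frac{0.9\cdot0.81^2}{m^2}>\frac{0.5}{m^2},\qquad\text{whereas}\qquad \widehat P_\GUE(I)<\frac{0.2}{m^2}.
\]
So $m$ is not constant on any subsequence.

Pass to a subsequence along which $x_0\to x$, $\Phi\to\Phi_\infty$ and $\E\sum_b\min(|\xi|,x_b)\to\psi(\xi)$ pointwise. The function $\psi$ is nondecreasing in $|\xi|$, and $\min(|\xi|,0.9)\le\psi(\xi)\le1$. By \eqref{eq.multfree} and the hypothesis,
\[
\widehat\Phi_\infty=x^2\delta_0+(|\xi|-\psi(\xi))\,d\xi\qquad\text{on }(-1,1).
\]
Since $\widehat\Phi_\infty$ is positive, it equals $x^2\delta_0$ on $(-0.9,0.9)$. Take $f(u)=\sinc^2(u/2)$, so that $\widehat f(\xi)=2\max(1-2|\xi|,0)$. As $\Phi_\infty\ge x\delta_0$, we get
\[
x\le\Phi_\infty(f)=2x^2 .
\]
Since $x\le0.1$, this forces $x=0$ and $\Phi_\infty(f)=0$. By Lemma~\ref{lem.dp}, $\Phi_\infty=0$. Hence $\psi(\xi)=|\xi|$ on $(-1,1)$, and by monotonicity $\psi=1$ elsewhere. Now \eqref{eq.multfree} shows that every subsequential limit of $P_G$ is $P_\GUE$.
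\end{proof}

\subsection{Examples}

\begin{example}
Let $p$ be prime, and let $G=\UU(m)\wr\Z/p\Z$ act on $(\mathbb C^m)^p$. With probability $1-1/p$, an element permutes the $p$ summands in one cycle. For $K=\SU(m)^p$ there are no frozen angles. So $P_G\to P_\GUE$ whenever $m,p\to\infty$, however slowly $m$ grows. This is why Definition~\ref{def.ess} allows $q>1$. If $m$ is fixed and $p\to\infty$, the limit has level repulsion and its Fourier transform is supported on $\frac1m\Z$, as in Theorem~\ref{thm.repulsion}-(2).
\end{example}

\begin{example}\label{ex.half}
Let $G=\UU(p)\times(\UU(1)\wr\Z/p\Z)\le\UU(2p)$, with $p$ prime. Then $\E|\Tr g^k|^2=k+1$ for $0<k<p$, while $\E|\Tr g^p|^2\sim p^2$. So the limit of $\widehat P_G$ agrees with $\widehat P_\GUE$ on $(-\frac12,\frac12)$ and has an atom at $\frac12$.
\end{example}

\begin{example}
Consider a lisse $\ell$-adic sheaf of rank $N$, pure of weight zero, on a smooth geometrically connected variety over a finite field. Assume that its arithmetic and geometric monodromy groups coincide, and let $G\le\UU(N)$ be a compact form of this group. By Deligne's equidistribution theorem \cite[Ch.~9]{KS}, the averaged pair correlation of the Frobenius eigenvalues over larger and larger extension fields tends to $P_G$.

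Now take a sequence of such families with $N\to\infty$, letting the field grow first. By Theorem~\ref{thm.converse}, Montgomery's law in this limit implies that the monodromy groups are essentially classical and that the GUE spacing law holds. By Theorem~\ref{thm.repulsion}, no such sequence has the pair correlation of the GOE, the GSE or the Alternative Hypothesis process.
\end{example}

\end{document}
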